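# Measurement and Waypoint Limits of Motion–Communication Co-Optimization for a Forward-Moving Robot in Log-Normal Shadowing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cai and Mostofi co-optimize the path and the transmissions of a sensing robot on a channel map predicted from random measurements. Their guarantees concern the optimum for this predicted map. We ask how close any method can come to the optimum for the true shadowing. We study a grid-free version of their problem in which the robot always moves forward and its shortest path has slack in heading and in time. The channel has known parameters, exponentially correlated log-normal shadowing, and independent multipath noise. With $m$ uniformly random measurements and $K$ equally spaced waypoints per leg, we prove that the least expected excess energy is $K^{-1}+m^{-2/9}$, up to a factor $m^{o(1)}$. No amount of computation improves this rate. If the measurement locations can be chosen adaptively at no travel cost, the answer becomes $K^{-1}+m^{-1/3}$, again with matching upper and lower bounds. An excess energy of $\varepsilon$ therefore takes $\varepsilon^{-9/2+o(1)}$ random measurements, but only $\varepsilon^{-3+o(1)}$ adaptive ones.**

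***Index Terms*—Channel prediction, communication-aware robotics, co-optimization, Gaussian fields, lower bounds.**

## I. Introduction

A robot that reports sensing data over a wireless link can save energy by steering through places where the channel is good. Since the channel is not known in advance, it has to plan with a prediction. Cai and Mostofi [1] use the predictor of [2] and optimize motion, communication, and sensing jointly by Monte Carlo tree search. In their simulations, the channel is measured at random locations, and co-optimization uses 55% less energy than a benchmark that fixes the shortest path first. They also observe that a finer grid brings little further gain.

The convergence results of [1] are relative to the predicted channel. Two losses remain even after the search has converged: one from the limited number of measurements, and one from the limited number of waypoints. These losses determine how far the approach can be improved.

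Several works address related questions. Xu and Zeng [3] relate the mean-square error of a channel map to the sampling density, without a planning task. Karntikoon *et al.* [4] and Matsypura *et al.* [5] study the data needed for shortest-path problems on finite graphs. Sandberg *et al.* [6] give Bayesian regret upper bounds for combinatorial Gaussian process bandits and apply them to navigation. Their continuous-domain result assumes differentiable sample paths, which excludes the shadowing model of [1]. For that model, the standard argument bounds the planning loss by the largest prediction error and gives $m^{-1/6+o(1)}$. We know of no earlier lower bound for it.

In this article, we find the exact exponents for the forward-moving, grid-free problem of Section III. Our contributions are as follows.

1) We prove that every planner has expected excess energy at least $m^{-2/9-o(1)}$ with uniformly random measurements, and at least $m^{-1/3-o(1)}$ with arbitrary adaptive measurements. These bounds are averages over the stochastic channel of [1] itself, not worst-case bounds over a class of maps.
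2) We prove that $K$ equally spaced waypoints per leg lose at least $K^{-1-o(1)}$, even if the shadowing is known.
3) We match all three bounds. For random measurements, exact optimization on the predicted map attains the rate. For adaptive measurements, we give a scheme that repeatedly narrows a corridor of candidate paths.
4) We show that the exponent $2/9$ comes from optimizing the path. On a fixed path, random measurements already bring the transmission plan within $O(m^{-1/3})$ of the best one for that path.

The exponents have a heuristic explanation. A sideways shift of size $u$ over a distance $\ell$ costs about $u^2/\ell$ in motion energy and changes the communication energy by about $u\sqrt\ell$. These balance at $u=\ell^{3/2}$, so channel features of width $w$ are worth $w^{2/3}$ per unit distance. Random measurements resolve $w=m^{-1/3}$, while measurements concentrated along one curve resolve $w=m^{-1/2}$.

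This balance is Larkin's scaling for an elastic line in a random force field [7]. See [8] for rigorous results on related models. The narrowing of the corridor is in the spirit of successive elimination [9]. The main difficulty in the lower bound is that the planner has already placed its path in a valley of the predicted map, so leaving the path has a predicted cost that could cancel the gain. Lemma 6 controls this cost for every measurement strategy.

Section II gives the preliminaries and Section III states the problem. Section IV describes the adaptive scheme, Section V contains the proofs, and Section VI concludes.

## II. Preliminaries

### A. Channel Prediction and Communication Energy

The workspace is $W=[-1,2]\times[-1,1]$, and all paths will lie in $S=[0,1]\times[-\frac12,\frac12]$. In natural-log units, the shadowing loss is a continuous centered Gaussian field $G$ on $\mathbb R^2$ with covariance $\Psi(q-q')$, where $\Psi(q)=\alpha^2e^{-|q|/\beta}$.

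As in [1], the power needed for spectral efficiency $r$ at $q$, averaged over multipath, is $(2^r-1)a(q)$ with
$$a(q)=e^{\mu(q)+G(q)}.$$
The function $\mu$ collects the path loss and the modulation constants, and is assumed Lipschitz on $W$. After the path loss is removed, a measurement at $q_i\in W$ gives $Y_i=G(q_i)+\sigma\xi_i$. The multipath terms $\xi_i$ are independent standard normals, independent of $G$. The function $\mu$ and the constants $\alpha,\beta,\sigma>0$ are known.

Let $\mathcal F$ denote the data, including any randomness of the planner. Given $\mathcal F$, the field $G$ is Gaussian, with mean $\hat G$ and pointwise variance $\Sigma$ given by the kriging formulas [2]. This remains true for adaptively chosen locations, since the selection rule cancels in Bayes' formula. The predicted map used in [1] is
$$\hat a=\mathbb E[a\mid\mathcal F]=e^{\mu+\hat G+\Sigma/2}.$$

For a finite signed measure $\nu$, write $\nu(f)=\int f\,d\nu$. Treating the realized locations as fixed,
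$$\operatorname{Var}(\nu(G)\mid\mathcal F)=\min_{(c_i)}\operatorname{Var}\Big(\nu(G)-\sum_ic_iY_i\Big)=\operatorname{Var}\nu(G)-\Lambda(\nu).\tag{1}$$
Here $\Lambda(\nu)=h^T\Phi^{-1}h$, with $h_i=(\Psi*\nu)(q_i)$ and $\Phi=[\Psi(q_i-q_j)]+\sigma^2I$. Thus $\sqrt\Lambda$ is a seminorm, and
$$\Lambda(\nu)\le\min\{\operatorname{Var}\nu(G),\ |h|^2/\sigma^2\}.\tag{2}$$

### B. Notation and Gaussian Tools

Positive constants $c,C$ may depend on the mission, the channel parameters, and a fixed small exponent $\eta$. They never depend on $m$, $K$, or the strategy. Throughout, $m$ is large.

For a random $X$ and a deterministic $t>0$, write $X\prec t$ if $\|X\|_{L^s}\le C_{s,\epsilon}m^\epsilon t$ for all $s\ge1$ and $\epsilon>0$. This relation is preserved by sums, products, and conditional expectations. It is also preserved by maxima of $m^{O(1)}$ variables that satisfy it uniformly.

We use the following standard facts [10]–[12].

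- On a bounded set, $e^{\sup|G|}$ and the $\gamma$-Hölder norm of $G$, for $\gamma<1/2$, have all moments.
- An $s$-Lipschitz function $F$ of a standard Gaussian sequence satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2s^2/2}$.
- The expected supremum of a centered Gaussian process is at most $C\int_0^\infty\sqrt{\ln N(t)}\,dt$, where $N(t)$ is its covering number in the canonical metric (Dudley's bound).
- On an interval of length $\ell$, the functions that vanish at both ends and satisfy $\|v'\|_2\le\rho$ have $L^2$ radius at most $\ell\rho$. Their $L^2$ covering numbers satisfy $\ln N(t)\le C\ell\rho/t$.

The spectral density of $G$ is a constant multiple of $(\beta^{-2}+|\omega|^2)^{-3/2}$. Hence $\lambda(\phi)^2\le C\|\phi\|_{H^{3/2}}^2\operatorname{Var}\lambda(G)$ for every signed measure $\lambda$ and every smooth, compactly supported $\phi$. Take $\lambda=\nu-\sum_ic_i\delta_{q_i}$. Then (1) and the Cauchy–Schwarz inequality give
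$$\operatorname{Var}(\nu(G)\mid\mathcal F)\ge\frac{c\,\nu(\phi)^2}{\|\phi\|_{H^{3/2}}^2+\sum_i\phi(q_i)^2}.\tag{3}$$

For $u\le1$, call $\phi$ a *$u$-bump* if its derivatives of order $i=0,1,2$ are bounded by $Cu^{-i}$. By Sobolev interpolation, a $u$-bump satisfies
$$\|\phi\|_{H^{3/2}}^2\le\|\phi\|_{L^2}^{1/2}\|\phi\|_{H^2}^{3/2}\le Cu^{-3}\operatorname{area}(\operatorname{supp}\phi).\tag{4}$$

## III. Co-Optimization Problem Formulation

The robot travels from $(0,0)$ to $(1,0)$ along the graph of a function $y$ and transmits at spectral efficiency $r(x)$. It starts with $D_0\ge0$ units of data. It senses site $j$, located at $(x_j,\tilde y_j)$, when it passes the abscissa $x_j$, and collects $D_j\ge0$ more units there. We assume $0<x_1<\dots<x_V<1$ and $D=\sum_jD_j>0$. The case $V=0$ is allowed.

Write $f[y](x)=f(x,y(x))$ and $\operatorname{len}(y)=\int_0^1\sqrt{1+y'^2}$. For a positive continuous map $f$ and a motion cost $\kappa>0$ per unit length, the problem is
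$$\begin{aligned}\min_{y,r}\quad&\mathscr E(y,r;f)=\kappa\operatorname{len}(y)+\int_0^1(2^r-1)f[y]\,dx\\ \text{s.t.}\quad&y(0)=y(1)=0,\quad|y'|\le1,\quad\operatorname{len}(y)\le T,\\&|y(x_j)-\tilde y_j|\le\Delta_j,\quad\int_0^{x_j}r\le\sum_{i<j}D_i\quad(1\le j\le V),\\&\int_0^1r=D,\quad0\le r\le r_{\max}.\end{aligned}\tag{5}$$
The minimum $\mathscr E^\star(f)$ is attained, by compactness and lower semicontinuity, whenever the problem is feasible.

Problem (5) keeps the energy models, the travel budget, and the data constraints of [1, problem (6)]. It differs in three ways. Headings vary continuously within $45^\circ$ of the forward direction. Sites are sensed as the robot passes abeam of them. Transmission time is proportional to forward progress, as it is in [1] when every step advances one grid column. Loitering and backtracking are thus excluded.

*Standing assumption:* The mission is fixed and feasible. Its shortest feasible path $y^\circ$ satisfies $|(y^\circ)'|\le1/2$ and $\operatorname{len}(y^\circ)<T$.

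The $x_j$ divide $[0,1]$ into *legs*. Dividing each leg into $2^k$ equal intervals gives the *cells of level $k$*, whose lengths lie between $c2^{-k}$ and $2^{-k}$. For $K=2^k$, a *$K$-plan* is a feasible pair $(y,r)$ whose path is affine on every such cell. The value $K=\infty$ imposes no restriction.

Let $\Pi_ky$ be the piecewise affine interpolant of $y$ at level $k$. Interpolation preserves feasibility and does not increase length. In particular, $y^\circ=\Pi_0y^\circ$.

A strategy takes $m$ measurements and then outputs a plan. Its *excess energy* is
$$\mathbb E\big[\mathscr E(y,r;a)-\mathscr E^\star(a)\big].$$
Let $\mathcal R_{\rm rand}(m,K)$ be its infimum over strategies that output $K$-plans, when the locations are independent and uniform on $W$. Let $\mathcal R_{\rm ad}(m,K)$ be the infimum when each location may depend on all earlier observations. Neither computation nor travel for measurement is charged.

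Since $\mathscr E$ is affine in $f$, every plan chosen from the data satisfies
$$\mathbb E[\mathscr E(y,r;a)\mid\mathcal F]=\mathscr E(y,r;\hat a).\tag{6}$$
Once the measurements are taken, it is therefore optimal to minimize the energy on the predicted map, which is the objective of [1].

## IV. Solving the Co-Optimization Problem via Adaptive Measurements

Fix $\eta>0$, put $B=m^\eta$, and let $K=2^k\le m^{1/3}$. Consider the paths of $K$-plans that satisfy
$$\|y-\Pi_jy\|_\infty\le B^42^{-3j/2},\qquad0\le j\le k.\tag{7}$$
This set contains $y^\circ$. Choose within it an $m^{-2}$-net $\mathcal Y$ in the supremum norm, with $\ln|\mathcal Y|\le CK\ln m$. For nonempty $\mathcal C\subseteq\mathcal Y$, define
$$F(\mathcal C)=\min_{y\in\mathcal C}\ \min_r\ \mathscr E(y,r;\min\{a,B\}).$$
A *$w$-square* is a square of the standard tiling of the plane with side $w$.

**Algorithm 1: Corridor narrowing.** Start from $\mathcal C_0=\mathcal Y$. For $j=0,\dots,k$:

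1) Put $w_j=2^{-j/2}m^{-1/3}$. Take $\lceil1/w_j\rceil$ measurements in every $w_j$-square that meets a path of $\mathcal C_j$.
2) If $j<k$, partition $\mathcal C_j$ according to the values of its paths at the endpoints of the level-$(j+1)$ cells, rounded down to multiples of $2^{-3(j+1)/2}$. If $j=k$, partition it into single paths.
3) Let $\mathcal C_{j+1}$ be the part with the smallest posterior mean of $F$.

Return the remaining path, with the rates that are optimal for $\hat a$ along it.

Step 3 ranks a corridor by the expected energy of its best path, which includes the gains that later measurements will reveal. The analysis will not require the chosen corridor to contain the true optimum. The scheme uses slightly more than $m$ measurements, which we correct by rescaling $m$. We make no claim that it is computationally efficient.

## V. Theoretical Analysis

We first derive the regularity of optimal paths. We then prove the upper bounds, followed by the lower bounds.

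### A. Properties of the Optimum Solution

The field $G$ changes by about $\sqrt u$ over a distance $u$. Its integral along a path is much more stable.

*Lemma 1:* Let $I\subseteq[0,1]$ be an interval, let $y_1,y_2:I\to[-3,3]$ be measurable, and let $t=\|y_1-y_2\|_{L^2(I)}>0$. Then
$$\operatorname{Var}\int_I(G[y_1]-G[y_2])\le Ct^2\ln(2+1/t).$$

*Proof:* Let $\chi$ be the signed indicator of the region between the two graphs. The measure applied to $G$ is, up to sign, the vertical derivative of $\chi$. By the form of the spectral density, the variance is at most
$$C\int\frac{|\hat\chi(\omega)|^2}{|\omega|}\,d\omega=C'\iint\frac{\chi(q)\chi(q')}{|q-q'|}\,dq\,dq'.$$
Put $b=|y_1-y_2|$ and $s=\min\{t,1/2\}$. Pairs whose abscissas differ by more than $s$ contribute at most
$$\iint_{|x-x'|>s}\frac{b(x)b(x')}{|x-x'|}\,dx\,dx'\le2t^2\ln(1/s).$$
The other pairs contribute at most $C\|b\|_1s\ln(1/s)$, and $\|b\|_1\le t$. ■

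For $f$ continuous on $S$, let $\|f\|$ be the least $M$ with the following three properties:

(a) $|f|\le M$.

(b) $|f(q)-f(q')|\le M(|q-q'|^{1/2}+1/m)$.

(c) For every cell $I$ of length $\ell\ge1/m$ and every 1-Lipschitz $y:I\to[-\frac12,\frac12]$ with chord $L$,
$$\Big|\int_I(f[y]-f[L])\Big|\le M(\ell\rho+\ell^2),\qquad\rho=\|y'-L'\|_{L^2(I)}.$$

For positive $f$, put $H(f)=\max\{\|f\|,\sup_S1/f\}$. Note that $H(f)\ge1$.

*Lemma 2:* For every measurement strategy, $\|G\|$, $\|\hat G\|$, $H(a)$, and $H(\hat a)$ are all $\prec1$. Moreover, for $u\ge m^{-2}$,
$$\sup_{q,q'\in S,\ |q-q'|\le u}\big|a(q')-a(q)-a(q)(G(q')-G(q))\big|\prec u.\tag{8}$$

*Proof:* For $\gamma<1/2$ and $d\ge0$, we have $d^\gamma\le m^{1-2\gamma}(d^{1/2}+1/m)$. The Hölder bounds therefore give (a) and (b) for $G$ and $a$, with $M\prec1$. Also $\sup_S1/a\prec1$. Taylor's formula for the exponential then gives (8).

For (c), fix $I$, an affine $L$, and a dyadic $\rho_0\in[\ell,2]$. Consider the process $\int_I(G[L+v]-G[L])$, where $v$ vanishes at the ends of $I$ and $\|v'\|_2\le\rho_0$. Apply Lemma 1 and Dudley's bound at the $L^2$ radii $t_i=2^{-i}\ell\rho_0$. The expected supremum is at most
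$$C\sum_{i\ge0}2^{i/2}t_i\sqrt{\ln(2+1/t_i)}\le C\ell\rho_0\sqrt{\ln m}.$$
The largest standard deviation obeys the same bound. By concentration, the supremum of the absolute value is $\prec\ell\rho_0$.

Now take the maximum over all $I$, all $\rho_0$, and all $L$ with end values in $m^{-6}\mathbb Z\cap[-\frac12,\frac12]$. Rounding a general chord changes the integral by at most $C\ell m^{-2}$ times the $1/3$-Hölder norm of $G$. Choosing $\rho_0$ between $\max\{\rho,\ell\}$ and twice this value proves (c) for $G$. Property (c) for $a$ follows from (8), with $u=C\ell$ and $q$ an endpoint of the chord.

Finally, $\|\cdot\|$ is a norm and $1/f$ is convex in $f$. Conditional Jensen's inequality transfers the bounds to $\hat G$ and $\hat a$. ■

*Proposition 1:* Let $H=H(f)$, and let $I$ be a cell of length $\ell\ge1/m$.

1) If $r$ is optimal for $f$ along a feasible path $y$, then $p=2^r-1$ varies by at most $CH^2\sqrt\ell$ on $I$.
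2) If $(y,r)$ solves (5) and $L$ is the chord of $y$ on $I$, then $\sup_I|y-L|\le CH^3\ell^{3/2}$. Replacing $y$ by $L$ on $I$ raises the energy by at most $CH^6\ell^2$.

*Proof:* On each leg, $r$ minimizes $\int2^rf[y]$ subject to its own integral and to $0\le r\le r_{\max}$. It therefore has the water-filling form, as in [1, Th. 7]: $2^r$ equals $\lambda/f[y]$, clipped to $[1,2^{r_{\max}}]$, for a constant $\lambda$. By (b), $\ln f[y]$ varies by at most $CH^2\sqrt\ell$ on $I$. This proves part 1.

For part 2, replace $p$ by its mean on $I$. Apply (c) to the main term, and apply part 1 and (b) to the remainder. This gives
$$\Big|\int_Ip\,(f[y]-f[L])\Big|\le CH^3(\ell\rho+\ell^2).\tag{9}$$
The function $\sqrt{1+s^2}$ is strongly convex on $[-1,1]$, and $\int_I(y'-L')=0$. Hence the chord saves at least $c\rho^2$ in motion energy. The replacement is feasible, so optimality gives $\rho^2\le CH^3(\ell\rho+\ell^2)$, and thus $\rho\le CH^3\ell$. The two claims follow from $\sup_I|y-L|\le\rho\sqrt\ell$ and (9). ■

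Summing over cells, Proposition 1 shows that interpolating an optimal path at level $k$ costs at most $CH^62^{-k}$.

### B. Achievable Convergence Rates

For $w\le1/2$, call a $w$-square *covered* if it contains at least $1/(12w)$ measurement locations. A path is *$w$-covered* if every $w$-square that it meets is covered.

*Lemma 3:* In a covered $w$-square, $\Sigma\le Cw$. For a $w$-covered feasible path $y$ and any function $P$ with $|P|\le1$,
$$\operatorname{Var}\Big(\int_0^1P\,G[y]\ \Big|\ \mathcal F\Big)\le Cw^2\ln(1/w).$$

*Proof:* In (1), estimate $G(q)$ by the mean of the measurements in the square containing $q$. Both the field error and the noise have variance at most $Cw$. This proves the first claim.

Integrate the same estimator along the path. There are $O(1/w)$ squares, at most three per column, and each has weight at most $w$. The total noise variance is thus $O(w^2)$.

The field error is $\sum_Q\lambda_Q(G)$, where $\lambda_Q$ is supported in the square $Q$, has total mass zero, and has total variation at most $2w$. The kernel $\Psi$ is Lipschitz, and $|\nabla^2\Psi(q)|\le C/|q|$. For squares that are $i$ columns apart, it follows that
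$$|\operatorname{Cov}(\lambda_Q(G),\lambda_{Q'}(G))|\le\frac{Cw^3}{1+i}.$$
Summing over pairs of squares proves the second claim. ■

Take $w=m^{-1/3}$. Call a set of locations *even* if every $w$-square meeting $S$ is covered and no $w$-square contains more than $1/w$ locations. Under uniform sampling, a square inside $W$ has expected count $1/(6w)$. By Chernoff's bound, the locations are even with probability $1-O(1/m)$.

*Theorem 1:* Let $y$ be a $w$-covered feasible path chosen from the data, and let $\hat r$ be optimal for $\hat a$ along $y$. Then
$$\mathbb E\big[\mathscr E(y,\hat r;a)-\min_r\mathscr E(y,r;a)\big]\le Cw.$$
For a fixed feasible path and $m$ uniformly random measurements, the left side is $O(m^{-1/3})$.

*Proof:* All maps below are evaluated along $y$. For any feasible $r$, optimality of $\hat r$ and strong convexity give $\int(2^r-2^{\hat r})\hat a\ge c\int(r-\hat r)^2\hat a$. Therefore
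$$\int(2^{\hat r}-2^r)a\le\int\big(C|r-\hat r||a-\hat a|-c(r-\hat r)^2\hat a\big)\le C\int\frac{(a-\hat a)^2}{\hat a}.$$
The conditional mean of the last integrand is $\hat a(e^\Sigma-1)\le Cw\hat a$, and $\mathbb E\sup_S\hat a\le\mathbb E\sup_Sa<\infty$. This proves the first claim. For the second, uneven locations contribute only $O(1/m)$, since the locations are independent of $a$. ■

Theorem 1 covers the benchmark of [1], which fixes the path first. We next bound the loss from choosing among paths.

*Lemma 4:* Let $\mathcal C\subseteq\mathcal Y$ and a partition of it into $n$ parts be determined by the data. Suppose that all its paths are $w$-covered. If the part $\mathcal C'$ minimizes the posterior mean of $F$, then
$$\mathbb E[F(\mathcal C')-F(\mathcal C)\mid\mathcal F]\le CBw\sqrt{\ln(1/w)\ln n}.$$

*Proof:* Given the data, use the Karhunen–Loève expansion $G=\hat G+\sum_i\zeta_ie_i$ on $S$, with independent standard normals $\zeta_i$. Shift $\zeta$ by a square-summable sequence $z$.

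The map $t\mapsto\min\{e^t,B\}$ is $B$-Lipschitz. Hence the truncated energy of any plan changes by $\sum_iz_i\int P\,e_i[y]$ for some function $P$ with $|P|\le2^{r_{\max}}B$. By Cauchy–Schwarz and Lemma 3, this is at most $s|z|$ in absolute value, where $s=CBw\sqrt{\ln(1/w)}$.

The values $F_1,\dots,F_n$ of the parts are minima of such energies, so they are $s$-Lipschitz in $\zeta$. With all expectations conditional on the data, Gaussian concentration gives
$$\min_i\mathbb EF_i-\mathbb E\min_iF_i\le\mathbb E\max_i(\mathbb EF_i-F_i)\le s\sqrt{2\ln n}.\qquad■$$

*Theorem 2:* Uniformly in $K\in\{1,2,4,\dots,\infty\}$,
$$\mathcal R_{\rm rand}(m,K)\le m^{o(1)}(K^{-1}+m^{-2/9}),\qquad\mathcal R_{\rm ad}(m,K)\le m^{o(1)}(K^{-1}+m^{-1/3}).$$

*Proof:* A plan with fewer waypoints is also a $K$-plan. We may therefore assume $K\le m^{2/9}$ in the first case and $K\le m^{1/3}$ in the second.

On the event $H(a)\le B$, the truncation in $F$ has no effect. By Proposition 1, the level-$k$ interpolant of the true optimal path then satisfies (7) and costs at most $CB^6/K$ more than the optimum. Moving it to the net costs at most $CKm^{-2}+CB/m$.

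Outside this event, all energies are at most $CH(a)$, and Lemma 2 gives $\mathbb E[H(a);H(a)>B]=O(1/m)$. Now let $y\in\mathcal Y$ be chosen from the data and be $w$-covered for some $w\le m^{-1/3}$. By Theorem 1, the plan $(y,\hat r)$ has excess energy at most
$$\mathbb E[F(\{y\})-F(\mathcal Y)]+CB^6/K+Cm^{-1/3}.\tag{10}$$

For random measurements, uneven locations again contribute $O(1/m)$. For even ones, apply Lemma 4 once, with $\mathcal Y$ partitioned into single paths. The first term of (10) is at most
$$CBm^{-1/3}\sqrt K\ln m\le CBm^{-2/9}\ln m.$$

For adaptive measurements, use Algorithm 1. At stage $j$, the number $n$ of parts satisfies $\ln n\le C2^j\ln m$. Lemma 4 gives
$$\mathbb E[F(\mathcal C_{j+1})-F(\mathcal C_j)]\le CBw_j2^{j/2}\ln m=CBm^{-1/3}\ln m.$$
Summing over the stages bounds the first term of (10) by $CBm^{-1/3}\ln^2m$.

It remains to count the measurements. By (7) and the rounding in Step 2, $\mathcal C_j$ has diameter at most $CB^42^{-3j/2}$ in the supremum norm. Also $w_j\le2^{-3j/2}$, because $2^j\le m^{1/3}$. Stage $j$ therefore takes at most
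$$CB^42^{-3j/2}w_j^{-3}=CB^4m$$
measurements, and all stages together take at most $m^{1+5\eta}$. Running the scheme with $\lfloor m^{1/(1+5\eta)}\rfloor$ in place of $m$, and reducing $K$ if necessary, meets the budget. Since $\eta$ is arbitrary, both bounds follow. ■

By (6), the first bound is attained by minimizing the energy of $K$-plans on the predicted map. We now show that neither bound can be improved.

### C. Lower Bounds in the Number of Measurements

We first find places where the robot is transmitting and is free to steer both ways. Given $\delta>0$, call a feasible plan *lean* if
$$\operatorname{len}(y)\le\operatorname{len}(y^\circ)+2^{r_{\max}}\delta/\kappa.\tag{11}$$
If $f\le\delta$ on $S$, comparison with $y^\circ$ shows that an optimal $K$-plan for $f$ is lean, for any $K\le\infty$. So are its interpolants.

Put $U=\{x:|y'(x)|>3/4\}$. Call a cell $I$ *usable* if:

- $\int_Ir\ge D|I|/2$;
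- $I$ has two neighbors of its own level in the same leg;
- at most half of each of these three cells lies in $U$.

*Lemma 5:* There are constants $\delta,\delta'>0$ with the following properties. The right side of (11) is less than $T$. Every lean plan has at least $c2^j$ usable cells of level $j$, for all large $j$. With positive probability, $2\delta'\le a\le\delta/2$ throughout $S$.

*Proof:* The path $y^\circ$ minimizes a strongly convex functional over a convex set. Thus (11) implies $\|y'-(y^\circ)'\|_2^2\le C\delta$, and so $|U|\le C\delta$.

The cells satisfying the first condition have total length at least $D/(2r_{\max})$. The second condition removes length at most $2^{1-j}$, and the third removes at most $6|U|$. A small $\delta$ gives the first two claims.

For the last claim, write $G=G(0)\Psi/\alpha^2+G'$, with $G'$ independent of $G(0)$. On $S$, the field $G'$ is bounded almost surely, and $\Psi$ is bounded below by a positive constant. Restrict $\sup_S|G'|$ to a bounded range of positive probability, and restrict $G(0)$ to a sufficiently negative bounded interval. ■

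Next, we show that the predicted field is smooth at scales which the measurements cannot resolve. For an affine function $L$ on a cell $J$, let $d_i$ be the distance from $q_i$ to its graph. Define the weighted count
$$n(J,L)=\sum_i\min\{1,w/d_i\}^4.$$

*Lemma 6:* Let $1/m\le u\le w\le\tau=2^{-k}\le1/2$. For every measurement strategy, there is a random $\Xi\prec1$ with the following property. For all level-$k$ cells $J$, and all affine $L,v$ on $J$ such that $|v|\le u$ and the graphs of $L\pm v$ lie in $S$,
$$\Big|\int_J\big(\hat G[L+v]+\hat G[L-v]-2\hat G[L]\big)\Big|\le\Xi\Big(\frac{u^2\sqrt\tau}{w}+u^2\sqrt{n(J,L)}+\frac\tau m\Big).$$

*Proof:* First fix $J,L,v$, and write the integral as $\nu_v(\hat G)$. Put $b=w/u$ and split
$$\nu_v=b^{-2}\nu_{bv}+\nu',\qquad\nu'=\nu_v-b^{-2}\nu_{bv}.$$
By Lemma 1 and the first bound in (2),
$$\sqrt{\Lambda(b^{-2}\nu_{bv})}\le C\frac{u^2}{w}\sqrt{\tau\ln m}.$$

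For $\nu'$, we use the second bound in (2). Fix $x\in J$ and a location $q_i$. Put
$$d=|q_i-(x,L(x))|,\qquad g(t)=\Psi\big(q_i-(x,L(x)+t)\big),$$
and let $g_2(t)=g(t)+g(-t)-2g(0)$. We have $|\nabla^s\Psi(q)|\le C|q|^{1-s}$ for $1\le s\le4$. Hence $|g_2(t)|\le Ct^2/(d+|t|)$ in all cases, and $g_2(t)=t^2g''(0)+O(t^4/d^3)$ when $d\ge2|t|$. The quadratic terms cancel in $\nu'$, so
$$|g_2(v(x))-b^{-2}g_2(bv(x))|\le\begin{cases}Cu^2/(d+u)&\text{always},\\Cu^2w^2/d^3&\text{if }d\ge2w.\end{cases}$$
The distance $d$ is at least $d_i$, and at least the horizontal distance from $x$ to $q_i$. Integration over $x$ therefore gives
$$|(\Psi*\nu')(q_i)|\le Cu^2(\ln m)\min\{1,w/d_i\}^2.$$
Since $\sqrt\Lambda$ is a seminorm,
$$\sqrt{\Lambda(\nu_v)}\le Cu^2(\ln m)\big(\sqrt\tau/w+\sqrt{n(J,L)}\big).\tag{12}$$

As the measurements arrive, the posterior mean of $\nu_v(G)$ is a martingale starting from zero. Given the past and the next location, each increment is a centered Gaussian. By (1), the variances of the increments sum to $\Lambda(\nu_v)$. The exponential martingale bound gives
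$$\mathbb P\big(|\nu_v(\hat G)|\ge t,\ \Lambda(\nu_v)\le s\big)\le2e^{-t^2/(2s)}.$$
A union bound over the dyadic values $s\in[m^{-10},C]$ shows that
$$\frac{\nu_v(\hat G)}{\sqrt{\Lambda(\nu_v)}+m^{-5}}\prec1.$$

Take the maximum over all cells $J$ and over an $m^{-2}$-net of the admissible pairs $(L,v)$, which have four real parameters. Passing from a general pair to the net changes the integral by at most $C\|\hat G\|\tau/m$. It changes $n(J,L)$ by at most a constant factor. Together with (12), this proves the lemma. ■

*Theorem 3:* For every $K$, including $K=\infty$,
$$\mathcal R_{\rm rand}(m,K)\ge m^{-2/9-o(1)},\qquad\mathcal R_{\rm ad}(m,K)\ge m^{-1/3-o(1)}.$$

*Proof:* Put $w=m^{-1/3}$ in the random case and $w=m^{-1/2}$ in the adaptive case. Fix $0<\eta<1/100$. Choose levels $j,k$ and a shift size $u$ such that
$$\ell=2^{-j}\asymp w^{2/3}m^{-2\eta},\qquad\tau=2^{-k}\asymp\ell m^{-\eta},\qquad u=\theta\ell^{3/2}.$$
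Here $\asymp$ means within a factor of two, and the constant $\theta\in(0,1)$ is chosen at the end. For large $m$, we have $1/m\le u\le w/2$, $w\le\tau$, and $\ell\ge m^{-1/2}$. We show that the excess energy is at least $c\ell$.

*Step 1: Reduction to the best plan on the predicted map.* Give the planner $\lceil m^{1/3}\rceil$ extra measurements in each $m^{-1/3}$-square meeting $S$, and include them in $\mathcal F$. There are still $O(m)$ measurements, and the least excess energy can only decrease.

By Lemma 3, $\Sigma\le Cm^{-1/3}$ on $S$. Gaussian moment bounds on an $m^{-2}$-net of $S$, together with Lemma 2, give
$$\sup_S|G-\hat G|\prec m^{-1/6},\qquad\sup_S|a-\hat a|\prec m^{-1/6}.\tag{13}$$
Let $\mathcal A$ be the event that $\delta'\le\hat a\le\delta$ on $S$ and, in the random case, that the original locations are even. This event is determined by the data. By Lemma 5 and (13), $\mathbb P(\mathcal A)\ge c$.

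Let $(\hat y,r)$ solve (5) for $\hat a$, and put $y=\Pi_k\hat y$ and $p=2^r-1$. By (6), Proposition 1, and Lemma 2, every planner has excess energy at least
$$\mathbb E\big[(\mathscr E(y,r;a)-\mathscr E^\star(a))\mathbf 1_{\mathcal A}\big]-m^{o(1)}\tau.\tag{14}$$
The restriction to $\mathcal A$ is valid because the difference in parentheses is nonnegative. From now on, we work on $\mathcal A$, where $(y,r)$ is lean.

*Step 2: Counting nearby measurements.* The sum over level-$k$ cells satisfies
$$\sum_Jn(J,y|_J)\le C/w^2.\tag{15}$$
In the adaptive case, each location contributes at most $C$ to this sum, because the cells have length at least $cw$. There are $O(m)=O(w^{-2})$ locations, which gives (15).

In the random case, each $w$-square holds at most $C/w$ locations. At most $C4^i\tau/w$ squares lie within distance $2^iw$ of a given segment. Hence $n(J,y|_J)\le C\sum_{i\ge0}16^{-i}4^i\tau/w^2$, which again gives (15).

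By (15), at most $C/(C_1\ell)$ level-$j$ cells have more than $C_1\ell/w^2$ locations within distance $w$ of their part of the path. Choose $C_1$ large, discard these cells from the usable ones, and keep every third remaining cell. This leaves a family $\mathcal I$ of at least $c/\ell$ cells. The triples formed by these cells and their neighbors have disjoint interiors.

*Step 3: Local detours.* For $I\in\mathcal I$, define a continuous function $v_I$ that equals $u$ on $I$ and vanishes outside its triple. On each of the two neighbors, let it be flat on $U$ and have constant slope elsewhere. Since $U$ is a union of level-$k$ cells, $v_I$ is affine on each of them. Also $|v_I'|\le Cu/\ell=o(1)$.

Every path $y+\sum_I\pm v_I$ is feasible for large $m$. Indeed, the slope changes only where $|y'|\le3/4$, the values at the sites do not change, and the length changes by $o(1)$.

Let $M_I^\pm$ be the change in motion energy caused by $\pm v_I$. Since the second derivative of $\sqrt{1+s^2}$ is at most one,
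$$M_I^++M_I^-\le\kappa\int(v_I')^2\le C\theta^2\ell^2.\tag{16}$$
On each level-$k$ cell, let $P$ equal the mean of $p\,\hat a[y]$ over that cell. Then $0\le P\le C$. Define
$$X_I^\pm=\int P\,\big(G[y\pm v_I]-G[y]\big).$$
By (13), Proposition 1, and Lemma 2, $\sup|p\,a[y]-P|\prec m^{-1/6}+\sqrt\tau$. By (8), the $X_I^\pm$ therefore give the changes in true communication energy, up to a total error bounded, for all choices of signs, by
$$e\prec u+\sqrt u\,(m^{-1/6}+\sqrt\tau)\le C\ell^{13/12}.$$

The true optimum is at least as good as the plan that takes the better sign in every triple. Using $-\min\{s,t\}=\frac12(|s-t|-s-t)$, we obtain
$$\begin{aligned}\mathscr E(y,r;a)-\mathscr E^\star(a)\ge{}&\frac12\sum_{I\in\mathcal I}\big|X_I^+-X_I^-+M_I^+-M_I^-\big|\\&-\frac12\sum_{I\in\mathcal I}(M_I^++M_I^-)-\frac12\sum_{I\in\mathcal I}(X_I^++X_I^-)-e.\end{aligned}\tag{17}$$

*Step 4: The data do not reveal the better sign.* Mollify $y$ to obtain $\bar y$ with $|\bar y-y|\le u/4$, $|\bar y'|\le1$, and $|\bar y''|\le C/u$. Put
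$$\phi(x,z)=\chi(x)\,\psi\big((z-\bar y(x))/u\big).$$
Here $\chi$ and $\psi$ are smooth cutoffs with values in $[0,1]$. The cutoff $\chi$ is supported in $I$ and equals one except within distance $u$ of its ends. The cutoff $\psi$ is supported in $[1/2,3/2]$ and equals one on $[3/4,5/4]$.

Then $\phi$ is a $u$-bump whose support has area at most $C\ell u$ and lies within distance $2u\le w$ of the path over $I$. By (4) and Step 2, the denominator in (3) is at most $C\ell/u^2$.

Let $\nu$ be the measure with $\nu(G)=X_I^+-X_I^-$. On $I$, we have $\phi[y+u]=\chi$ and $\phi[y-u]=0$. Since $p\ge r\ln2$ and $I$ is usable,
$$\nu(\phi)=\int_IP\chi\ge\tfrac12\delta'D|I|\ln2-Cu\ge c\ell.$$
By (3), the conditional variance of $X_I^+-X_I^-$ is at least $c\ell u^2=c\theta^2\ell^4$. A Gaussian variable of any mean has expected absolute value at least $\sqrt{2/\pi}$ times its standard deviation. Hence
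$$\mathbb E\big[|X_I^+-X_I^-+M_I^+-M_I^-|\ \big|\ \mathcal F\big]\ge c\theta\ell^2.\tag{18}$$

*Step 5: The predicted cost of leaving the path is small.* Apply Lemma 6 on each level-$k$ cell in the triples. There are at most $C/\tau$ such cells, so (15) and Cauchy–Schwarz give
$$\Big|\mathbb E\Big[\sum_I(X_I^++X_I^-)\ \Big|\ \mathcal F\Big]\Big|\le C\Xi\Big(\frac{u^2}{w\sqrt\tau}+\frac1m\Big)\le C\Xi\,\ell m^{-5\eta/2}.\tag{19}$$

The constants in (16) and (18) do not depend on $\theta$. Fix $\theta$ so small that the bound in (18) is at least twice the bound in (16). Substituting (16)–(19) into (14), the excess energy is at least
$$c\ell-m^{o(1)}\big(\ell m^{-\eta}+\ell^{13/12}+\ell m^{-5\eta/2}\big)\ge c\ell/2.$$
Since $\ell\asymp w^{2/3}m^{-2\eta}$ and $\eta$ is arbitrarily small, both claims follow. ■

Theorem 3 places no restriction on how a feasible plan is computed. It applies to tree search with any number of iterations, at any spatial resolution, and with any channel predictor.

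### D. Lower Bound in the Number of Waypoints

A planner that knows the shadowing can select its straight segments with great care. We show that nearly all of the gain from bending them is lost anyway, because every segment admits a profitable bend.

*Theorem 4:* As $K\to\infty$, every $K$-plan has excess energy at least $K^{-1-o(1)}$, even if it is chosen with full knowledge of $a$.

*Proof:* There are no measurements here, and we use the relation $\prec$ with $m=K^3$. Fix $0<\eta<1/10$ and put $N=\lceil K^\eta\rceil$.

Fix a level-$k$ cell $I$, where $K=2^k$, and an affine $L$ on $I$ with graph in $S$ and $|L'|\le1$. Divide $I$ into $N$ intervals $J$ of length $\tau=|I|/N$. Let $v_J$ be the symmetric tent on $J$ of height $u=\theta\tau^{3/2}$, where $\theta$ is a small constant. Put
$$Z_J=\int_J\big(G[L+v_J]-G[L]\big).$$

As in Step 4, choose nonnegative $u$-bumps $\phi_J$, supported over $J$ in sets of area at most $C\tau u$. Let $\phi_J$ vanish on the graph of $L$ and equal one on the graph of $L+v_J$ over the middle third of $J$. The supports are disjoint, so the interpolation inequality in (4) gives
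$$\Big\|\sum_Jt_J\phi_J\Big\|_{H^{3/2}}^2\le C|t|^2\tau/u^2\qquad\text{for all }t\in\mathbb R^N.$$
Using this test function in (3), with no data, we get
$$\operatorname{Var}\sum_Jt_JZ_J\ge s^2|t|^2,\qquad s=cu\sqrt\tau=c\theta\tau^2.$$
The density of the vector $(Z_J)$ is thus at most $(\sqrt{2\pi}s)^{-N}$. Put $\gamma=1/20$. The volume formula for an $\ell^1$ ball gives
$$\mathbb P\Big(\sum_J|Z_J|\le3\gamma Ns\Big)\le\frac{(6\gamma Ns)^N}{N!\,(\sqrt{2\pi}s)^N}\le2^{-N}.$$
By Lemma 1, $\operatorname{Var}\sum_JZ_J\le CNs^2\ln K$, so
$$\mathbb P\Big(\sum_JZ_J>\gamma Ns\Big)\le e^{-cN/\ln K}.$$
If every $Z_J\ge-\gamma s$ and $\sum_JZ_J\le\gamma Ns$, then $\sum_J|Z_J|\le3\gamma Ns$. Hence $\min_JZ_J<-\gamma s$, except with probability at most $2e^{-cN/\ln K}$.

Take a union bound over all cells and a $K^{-9}$-net of the functions $L$. Use the $1/3$-Hölder norm of $G$ to pass to general $L$. With probability $1-o(1)$, every pair $(I,L)$ then has an interval $J$ with $Z_J\le-\gamma s/2$.

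Intersect this event with the event of Lemma 5, and consider an optimal $K$-plan for $a$. It is lean, so it has at least $cK$ usable level-$k$ cells. On each of them, $|y'|\le3/4$. The mean $P_I$ of $p\,a[y]$ on the cell is at least $c$, and $\sup_I|p\,a[y]-P_I|\prec K^{-1/2}$ by Proposition 1 and Lemma 2.

Add the favorable tent in every usable cell. As in Step 3, the result is feasible for large $K$. Because the original segment is straight, a tent raises the motion energy by at most $\frac\kappa2\int(v_J')^2=2\kappa\theta^2\tau^2$. By (8), it changes the communication energy by $P_IZ_J\le-c\theta\tau^2$, up to an error
$$\prec\tau\big(u+\sqrt u\,K^{-1/2}\big)\le C\tau^2K^{-1/5}.$$
Choose $\theta$ small. With probability at least $c$, every tent then saves at least $c\tau^2$, and the total saving is at least $cK(KN)^{-2}\ge cK^{-1-2\eta}$. Since $\eta$ is arbitrarily small, the theorem follows. ■

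*Corollary 1:* For problem (5), under the channel model of Section II and the standing assumption, uniformly in $K\in\{1,2,4,\dots,\infty\}$,
$$\mathcal R_{\rm rand}(m,K)=m^{o(1)}\big(K^{-1}+m^{-2/9}\big),\qquad\mathcal R_{\rm ad}(m,K)=m^{o(1)}\big(K^{-1}+m^{-1/3}\big).$$

*Proof:* Theorem 2 gives the upper bounds, and Theorem 3 gives the lower bounds in $m$. The term $K^{-1}$ matters only for $K\le m$. In that range, apply Theorem 4 at the least power of two that is at least $\max\{K,m^\eta\}$, and let $\eta\to0$. ■

With random measurements, Corollary 1 shows that about $m^{2/9}$ waypoints per leg are necessary and sufficient for the best exponent. Further refinement reduces the excess energy by at most a factor $m^{o(1)}$. This agrees qualitatively with the small gain from a finer grid reported in [1].

## VI. Conclusion

For a forward-moving robot in exponentially correlated log-normal shadowing with multipath noise, we determined the exponents of the least expected excess energy in the number of measurements and the number of waypoints. With uniformly random measurements, planning on the predicted map has exponent $2/9$, and better search cannot raise it. Adaptive measurements raise it to $1/3$ and no further.

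The results are asymptotic, and we have not estimated the constants. In particular, the lower bounds are proved on an event whose probability is constant but may be small. We have not determined the rates for a robot that can loiter, or the rates relative to the best path on an eight-neighbor grid. Two further open questions are whether a nonadaptive design tailored to the mission can beat $2/9$, and whether $1/3$ can be reached in polynomial time.

## References

[1] H. Cai and Y. Mostofi, "Co-optimization of motion, communication, and sensing in real wireless channel environments via Monte Carlo tree search," *IEEE Trans. Control Netw. Syst.*, 2022, doi: 10.1109/TCNS.2022.3158746.

[2] M. Malmirchegini and Y. Mostofi, "On the spatial predictability of communication channels," *IEEE Trans. Wireless Commun.*, vol. 11, no. 3, pp. 964–978, 2012.

[3] X. Xu and Y. Zeng, "How much data is needed for channel knowledge map construction?" arXiv:2312.06966, 2023.

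[4] K. Karntikoon, Y. Shen, S. Gollapudi, K. Kollias, A. Schild, and A. Sinop, "First passage percolation with queried hints," arXiv:2403.10640, 2024.

[5] D. Matsypura, Y. Pan, and H. Wang, "Learning shortest paths when data is scarce," arXiv:2601.03629, 2026.

[6] J. Sandberg, N. Åkerblom, and M. Haghir Chehreghani, "Bayesian analysis of combinatorial Gaussian process bandits," in *Proc. Int. Conf. Learn. Represent.*, 2025.

[7] A. I. Larkin, "Effect of inhomogeneities on the structure of the mixed state of superconductors," *Sov. Phys. JETP*, vol. 31, pp. 784–786, 1970.

[8] B. Dembin, D. Elboim, and R. Peled, "Minimal surfaces in strongly correlated random environments," arXiv:2504.10379, 2025.

[9] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, pp. 1079–1105, 2006.

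[10] V. I. Bogachev, *Gaussian Measures*. Providence, RI, USA: Amer. Math. Soc., 1998.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Berlin, Germany: Springer, 1991.

[12] M. Š. Birman and M. Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Math. USSR-Sb.*, vol. 2, no. 3, pp. 295–317, 1967.
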